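# Transposition Tables as Certificates: One, Two or Three Entries per Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wesselink, Huizing and van de Wetering call a result of depth-limited minimax search correct if it has a witness, an expansion of the truncated game tree that justifies it. The search does not record this witness. We ask when a transposition table can take its place, in the sense that every entry follows in one ply from the entries and static evaluations of the children. For finite acyclic turn-based games, the answer depends on how many entries a position may have.

Three entries per position certify every witnessed result, and an output of the verified algorithm NegamaxTTW can require all three. Now let the search return any witnessed exact value, at depth $d$ and with branching at most a fixed $b\ge2$. Then two entries suffice, and the worst-case size of a smallest certificate is exactly the Knuth–Moore number of interior nodes, $\Theta(b^{d/2})$. With one entry, the usual format, it is $\Theta(b^d)$. On a single game the gap can be exponential: $2d-1$ entries against more than $b^{d-7}$. The same game shows that witnesses which are subgraphs of the game cost $\Omega(b^d)$ queries, even for randomized algorithms.

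## 1 Introduction

Alpha-beta pruning is effective because a minimax value has a short proof. One strategy for each player suffices, and Knuth and Moore [2] showed that in a uniform tree this proof has about the square root of the size of the tree. The two strategies are known as solution trees [7]. Plaat et al. [6] observed that a transposition table can hold a solution tree, and that algorithms maintaining two such trees benefit from storing two bounds per position. Transpositions turn minimal trees into minimal graphs [5], and finding a smallest proof graph is NP-hard [1]. Takizawa [8] discusses table dumps as proof certificates for solved games. These works concern the value of a fixed tree or graph.

Depth-limited search is different, because a position can be met with several remaining depths and have a different value at each. Wesselink, Huizing and van de Wetering [9] gave a correctness criterion for this setting: a result must be justified by some expansion of the truncated tree. They verified in Dafny that a common algorithm, NegamaxTTW, meets it. They also point out that the validity of a table entry depends on context that the table does not record.

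The question we address is how much has to be recorded. *Can a transposition table be its own witness, and does it remain small if it is?* Such a table would make the search a certifying algorithm [3]: a simple checker could validate each result without trusting the engine.

We keep the entry format of [9], consisting of a value, a depth and a flag. We vary only the number of entries per position, and check each entry against the children of its position. Three entries capture the witness criterion exactly. Two entries preserve the full square-root saving of alpha-beta, provided that the search may choose which witnessed value to return. One entry loses that saving in the worst case, regardless of the algorithm and the move ordering. To our knowledge this question has not been studied before.

## 2 Definitions

A *game* is a finite directed acyclic graph with a root $u$. Each position $p$ has an integer evaluation $\mathrm{eval}(p)$ and an ordered list of children. It is a Max node or a Min node, and the two types alternate along edges. A position without children is *terminal*, and we assume that $u$ is not terminal. The *branching* is the largest number of children of a position.

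In [9], positions with isomorphic unfoldings are identified. This does not affect our results, because the positions counted in our lower bounds are pairwise non-isomorphic.

All values are taken from the maximizer's point of view. To obtain the negamax convention of [9], negate values and exchange lower and upper bounds at Min nodes. We write $v_r(p)$ for the minimax value of the unfolding of $p$ truncated at depth $r$.

### 2.1 Witnesses

An *$r$-expansion* of $p$ is a tree obtained from the unfolding of $p$ by removing all children of some nodes at distance at least $r$ from its root. Its value is its minimax value, with $\mathrm{eval}$ used at the leaves. Every $r$-expansion is also an $r'$-expansion for $r'\le r$.

A *claim* has the form $(p,r,\bowtie x)$, where $\bowtie$ is one of $\le$, $=$, $\ge$. We call $r$ its depth. It is *exact* if $\bowtie$ is $=$, and a *bound* otherwise. The claim is *witnessed* if some $r$-expansion of $p$ has a value $w$ with $w\bowtie x$.

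Suppose a search of $p$ with depth $r$ and window $(\alpha,\beta)$ returns $x$. Its claim is

- $(p,r,\le x)$ if $x\le\alpha$;
- $(p,r,=x)$ if $\alpha<x<\beta$;
- $(p,r,\ge x)$ if $x\ge\beta$.

The criterion of [9] says precisely that this claim is witnessed. A table entry of [9] is also a claim, with the flag playing the role of $\bowtie$, and it is valid precisely when it is witnessed.

### 2.2 Transposition Tables as Certificates

A *table* $T$ is a finite set of claims, called *entries*, with non-terminal positions and depths at least 1. Its *size* is the number of entries. Its *width* is the largest number of entries for one position. The tables of [9] have width one.

The table $T$ *supports* a claim $(p,r,\bowtie x)$ if one of the following holds.

1. Either $p$ is terminal or $r=0$, and $\mathrm{eval}(p)\bowtie x$.
2. $T$ has an entry $(p,r',\bowtie' x')$ with $r'\ge r$ such that $w\bowtie' x'$ implies $w\bowtie x$ for all integers $w$.

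Static evaluations are thus free, and deeper entries may be reused. Support is preserved when the depth is lowered or the statement about the value is weakened.

For non-terminal $p$ and $r\ge1$, the *premises* of $(p,r,\bowtie x)$ are the following conditions on the children of $p$, all at depth $r-1$.

| | $\ge x$ | $\le x$ | $=x$ |
|---|---|---|---|
| Max node | some child $\ge x$ | every child $\le x$ | some child $=x$, every child $\le x$ |
| Min node | every child $\ge x$ | some child $\le x$ | some child $=x$, every child $\ge x$ |

The premises are *witnessed* (or *supported*) if the condition holds when each statement about a child is read as a witnessed (or supported) claim. A table is *closed* if it supports the premises of all its entries. A *certificate* for a claim is a closed table that supports the claim. Closure can be checked by inspecting the children once for each entry.

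Let $S_k(b,d)$ be the least $s$ such that every game of branching at most $b$ has, for some $x$, a certificate for $(u,d,=x)$ of width at most $k$ and size at most $s$. The number of interior nodes in the minimal tree of Knuth and Moore is

$$K(b,d)=\sum_{j=0}^{d-1}\left(b^{\lceil j/2\rceil}+b^{\lfloor j/2\rfloor}-1\right).$$

A *solution tree* for a player keeps one child at each node of that player and all children at each node of the opponent.

## 3 Algorithm Pseudocode

We first recall NegamaxTTW [9]. A call on $p$ with window $(\alpha,\beta)$ and depth $r$ has three phases.

- **Table lookup.** If $p$ has an entry of depth at least $r$ that is exact, a lower bound at least $\beta$, or an upper bound at most $\alpha$, return its value.
- **Search.** If $r=0$ or $p$ is terminal, return $\mathrm{eval}(p)$. Otherwise search the children in order with depth $r-1$. A Max node raises $\alpha$ whenever a child returns more, and stops when a child returns at least $\beta$. A Min node acts dually.
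- **Table update.** Return the best result found. Store the corresponding claim, taken with respect to the original window, over the previous entry.

Our new algorithm constructs a certificate of width two. It follows best moves of the maximizer breadth-first, treats each position once, and only then decides which value to certify. Best moves are obtained from any subroutine for $v_r$, whose working memory is not part of the certificate.

```
function TwoEntry(u, d):
  // Phase 1: best moves of the maximizer
  level[u] := 0
  for j := 0 to d-1:
    for each non-terminal p with level[p] = j:
      if p is a Min node: select all children of p
      else: select one child c maximizing v_{d-j-1}(c)
      for each selected child c without a level:
        level[c] := j+1;  parent[c] := p
  F := positions with a level that are terminal or have level d
  q := a position in F of least evaluation;  x := eval(q)

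  // Phase 2: exact entries and lower bounds
  p_0, ..., p_m := the path from u to q given by parent
  T := empty
  for each p not in F that has a level:
    if p is on the path: add (p, d-level[p], = x) to T
    else:                add (p, d-level[p], ≥ x) to T

  // Phase 3: upper bounds
  for each Max node p_j with j < m and each child c ≠ p_{j+1} of p_j:
    Refute(c, d-j-1)
  keep only the deepest upper bound of each position
  return x, T

procedure Refute(p, r):
  if r = 0 or p is terminal: return
  add (p, r, ≤ x) to T
  if p is a Max node: call Refute(c, r-1) for every child c
  else: call Refute(c, r-1) for one child c minimizing v_{r-1}(c)
```

## 4 Verification using Certificates

### 4.1 Correctness of Certificate Checking

The premises describe exactly one ply of the witness criterion.

**Lemma 1.** *Let $p$ be non-terminal and $r\ge1$.*

*(a) A claim $(p,r,\bowtie x)$ is witnessed if and only if its premises are witnessed.*

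*(b) A closed table that supports the claim also supports its premises.*

*Proof.* (a) An $r$-expansion of $p$ is an independent choice of an $(r-1)$-expansion for every child. Its value is the maximum or minimum of their values.

(b) The support comes from an entry of depth at least $r$ whose statement implies that of the claim. The premises of this entry are supported. Lowering their depth and weakening them gives the premises of the claim. ∎

**Theorem 1.** *Let $d\ge1$.*

*(i) A claim $(u,d,\bowtie x)$ is witnessed if and only if it has a certificate.*

*(ii) Every certificate can be converted, without entries for new positions, into one of width at most three. If the claim is a bound, width one suffices.*

*(iii) Deciding whether the claim is witnessed, and constructing such a certificate if it is, takes time linear in the size of the game graph.*

*Proof.* (i) We show by induction on the height of $p$ that every claim about $p$ supported by a closed table is witnessed. In case 1 of the definition of support, the single node $p$ is a witness. In case 2, the premises of the entry are witnessed by induction, so the entry is witnessed by Lemma 1(a). The same expansion witnesses the claim.

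Conversely, let $T$ consist of all witnessed claims with value $x$, a non-terminal position, and depth between 1 and $d$. This table supports every witnessed claim with value $x$ and depth at most $d$. For depth 0, note that a 0-expansion is either a single node or a 1-expansion. By Lemma 1(a), $T$ is closed.

(ii) Let $T$ be a certificate. For each non-terminal $p$ and each of the three relations, take the deepest claim with value $x$ and positive depth that $T$ supports, if there is one. These claims form a table $T'$ of width at most three. It supports every claim with value $x$ that $T$ supports, so it is closed by Lemma 1(b). The premises of a bound use only the same relation. For a bound we may therefore discard the entries with the other two relations.

(iii) Let $D_\bowtie(p)$ be the largest $r\le d$ for which $(p,r,\bowtie x)$ is witnessed, or $-1$ if there is none. For terminal $p$ it is $d$ or $-1$, according to $\mathrm{eval}(p)$. For a non-terminal Max node, let $c$ range over the children and put

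$$M_\ge=\max_c D_\ge(c),\qquad M_\le=\min_c D_\le(c),\qquad M_{=}=\min\bigl(\max_c D_{=}(c),\,M_\le\bigr).$$

Min nodes are dual. If $M_\bowtie\ge0$, then $D_\bowtie(p)=\min(d,M_\bowtie+1)$ by Lemma 1(a). Otherwise $D_\bowtie(p)$ is $0$ if $\mathrm{eval}(p)\bowtie x$, and $-1$ if not. One bottom-up pass computes these numbers. They describe the table obtained by applying (ii) to the table from (i). ∎

### 4.2 Certification of NegamaxTTW

NegamaxTTW computes everything a certificate needs, although it may overwrite part of it.

**Proposition 1.** *Run NegamaxTTW from an empty table with $\alpha<\beta$. The set of all entries that it ever stores is a certificate for its result.*

*Proof.* We use induction on the order in which calls return. We show that the claim of each call is supported, and that each stored entry has supported premises. This is immediate for returns from a lookup or a static evaluation.

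Any other call stores its own claim. Consider such a call at a Max node, with original window $(\alpha,\beta)$ and result $y$; Min nodes are dual. If $y\ge\beta$, the last child searched returned $y$, so the claim $\ge y$ is supported for that child. If $y<\beta$, every child was searched and returned some $y'\le y<\beta$. The claim $\le y$ is then supported for every child. If also $y>\alpha$, the first child that returned $y$ had $y$ strictly inside its window, so the claim $=y$ is supported for it. ∎

By Theorem 1(ii), this log can be reduced after the search to three entries per position. In general it cannot be reduced to two, nor replaced by any other certificate of width two.

**Theorem 2.** *There is a game with 11 positions and branching two on which NegamaxTTW, called with depth 6, the full window and an empty table, returns $v_6(u)=1$, while every certificate for $(u,6,=1)$ has width at least three.*

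*Proof.* Take a path $u=w_0\to w_1\to\dots\to w_{10}$, where $w_0$ is a Max node. Add $w_5$ as second child of $w_0$, and $w_4$ as second child of $w_1$. Put $\mathrm{eval}(w_6)=1$ and $\mathrm{eval}(w_8)=2$, and let all other evaluations be 0.

The search reaches $w_5$ with depths 1, 3 and 5, in this order. Every repeated visit to a position has greater depth than the earlier ones, so no lookup succeeds. The three descents end at $w_6$, $w_8$ and $w_{10}$. The result is $\max(\min(1,2),0)=1$.

The values of the $r$-expansions of $w_5$ are the numbers $\mathrm{eval}(w_i)$ with $i\ge\min(5+r,10)$. By Theorem 1(i), an entry of a closed table that supports $=1$ at $w_5$ therefore has depth 1. An entry that supports $\ge1$ has depth at most 3.

Now apply Lemma 1(b) to a certificate for $(w_0,6,=1)$. It supports $(w_5,5,\le1)$. It cannot support $(w_5,5,=1)$, so it supports $(w_1,5,=1)$. This gives $(w_4,4,\ge1)$ and hence $(w_5,3,\ge1)$. It also gives $(w_2,4,=1)$ or $(w_4,4,=1)$, and either of these gives $(w_5,1,=1)$. So $w_5$ has an entry of depth at least 5, one of depth 3, and one of depth 1. ∎

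### 4.3 Certification with Two Entries

Theorem 2 rules out width two for every algorithm that must return $v_d(u)$. The witness criterion allows other values, however, and this freedom is enough. On the game above, TwoEntry returns 2.

**Theorem 3.** *Let $b\ge2$ and $d\ge1$. On every game of branching at most $b$, TwoEntry returns a value $x$ and a certificate for $(u,d,=x)$ of width at most two and size at most $K(b,d)$. Moreover,*

$$S_k(b,d)=K(b,d)\qquad\text{for all }k\ge2.$$

*Proof.* Following selected children from $u$ must lead to $F$, so $q$ exists. Phases 2 and 3 each leave at most one entry per position. The width is therefore at most two, and the entry of $u$ from Phase 2 is $(u,d,=x)$. We check closure.

*Lower bounds.* Let $p\notin F$ have level $j$, and let $c$ be a selected child of $p$. Then $c$ has level at most $j+1$. If $c\notin F$, its entry from Phase 2 supports $(c,d-j-1,\ge x)$. If $c\in F$, then $\mathrm{eval}(c)\ge x$, and either $c$ is terminal or $j=d-1$. The same claim is then supported by the static evaluation. So the premises of $(p,d-j,\ge x)$ are supported.

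*Upper bounds.* The position $p_j$ has level $j$. Thus $p_{j+1}$ is a best child of $p_j$ at depth $d-j$ whenever $p_j$ is a Max node. At a Min node, no child has a smaller value than its parent. Hence

$$v_d(p_0)\le v_{d-1}(p_1)\le\dots\le v_{d-m}(p_m)=\mathrm{eval}(q)=x.$$

Every child $c$ of a Max node $p_j$ with $j<m$ consequently has $v_{d-j-1}(c)\le x$. So the first calls $\mathrm{Refute}(p,r)$ satisfy $v_r(p)\le x$, and the recursion preserves this inequality. For every call, $(p,r,\le x)$ is supported, either by the static evaluation or by the added entry. The premises of that entry are the claims of the recursive calls. Discarding shallower upper bounds does not change what is supported.

*Exact entries.* For $j<m$, the claim $(p_{j+1},d-j-1,=x)$ is supported by the entry of $p_{j+1}$, or by $\mathrm{eval}(q)$ if $j+1=m$. The other children of $p_j$ are covered by the lower bounds if $p_j$ is a Min node, and by the upper bounds if it is a Max node.

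*Size.* All positions of one level have the same type. Let $A_j$ be $b$ raised to the number of Min levels before level $j$, and define $B_j$ likewise for Max levels. Then $A_j+B_j=b^{\lceil j/2\rceil}+b^{\lfloor j/2\rfloor}$, and at most $A_j$ positions have level $j$.

Let $R_j$ count the calls of Refute with depth $d-j$. We have $R_0=0$. At a Min level $R_{j+1}\le R_j$, and at a Max level $R_{j+1}\le bR_j+b-1$. By induction $R_j\le B_j-1$. Summing $A_j+R_j$ over $j<d$ gives at most $K(b,d)$ entries.

*Optimality.* This is the argument of Knuth and Moore. Take a complete $b$-ary tree of height $d$ with distinct leaf values, and any certificate for a claim $(u,d,=x)$. Lemma 1(b) yields a solution tree for the maximizer whose nodes at level $j$ are supported as $\ge x$ at depth $d-j$. Dually it yields one for the minimizer. The two trees share exactly one node per level, and all their interior nodes need entries. Hence the size is at least $K(b,d)$, whatever the width. ∎

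The construction is also inexpensive. It asks for at most $2b^{\lceil j/2\rceil}$ best moves at depth $d-j$. Fix $b$, and suppose that a best move at depth $r$ costs $O(\lambda^r)$. Then TwoEntry costs $O(\lambda^d)$ if $\lambda>\sqrt b$, and $O(d\lambda^d)$ if $\lambda=\sqrt b$.

### 4.4 Certification with One Entry

A certificate of width one always exists, but the saving from pruning can disappear.

**Theorem 4.** *Let $b\ge2$ and $d\ge7$. Then*

$$b^{d-7}<S_1(b,d)\le\frac{b^d-1}{b-1}.$$

*More precisely, there is a game $G$ of branching at most $b$ with the following properties.*

*(i) NegamaxTTW, with depth $d$, the full window and an empty table, returns after $2d+2$ calls. Its result has a certificate of width two and size $2d-1$.*

*(ii) For every $x$, every certificate of width one for $(u,d,=x)$ has more than $b^{d-7}$ entries.*

The game contains a chain of *gates*. A certificate that proves the first $t$ gates favourable to the maximizer has used up their entries, and can then no longer refute gate $t+1$. We arrange that every further gate raises the value of the game, so that the certificate can never stop early.

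The difficulty is to fit order $b^d$ gates within depth $d$. A single maximizer's choice among the gates, built from alternating levels, would reach only order $b^{d/2}$ of them. The next lemma makes use of the levels of both players.

A *staircase* with $n$ steps is a sequence of pairs $(s_1,c_1),\dots,(s_n,c_n)$ of positive integers, strictly increasing in both coordinates. Its function is

$$\varphi(t)=\max\{c_i: s_i\le t\},\qquad \max\emptyset=0.$$

Put $n_0=1$. Put $n_h=b\,n_{h-1}$ for odd $h$, and $n_h=b(n_{h-1}-1)+1$ for even $h>0$. By induction, $(b+1)n_h$ equals $b^{h+1}+1$ for even $h$ and $b^{h+1}+b$ for odd $h$. In particular $n_h\ge\frac23b^h$, and $n_h\ge2$ for $h\ge1$.

**Lemma 2.** *Consider the complete $b$-ary tree of height $h$, with Max nodes at odd heights and Min nodes at even heights. For every staircase with $n_h$ steps, the leaves can be labelled with pairs of the form $(s_i,c_j)$ so that the following holds for every $t$. If each leaf labelled $(s,c)$ gets value $c$ when $s\le t$ and value $0$ otherwise, then the root has minimax value $\varphi(t)$.*

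*Proof.* We use induction on $h$; the case $h=0$ is clear. Write $n=n_h$.

For odd $h$, cut the staircase into $b$ consecutive blocks of $n_{h-1}$ steps. Then $\varphi$ is the maximum of the functions of the blocks.

For even $h>0$, cover the staircase by $b$ consecutive blocks of $n_{h-1}$ steps, where neighbouring blocks share one step. In the block from step $i$ to step $j$, replace $s_i$ by $s_1$ and $c_j$ by $c_n$. The result is again a staircase, and its function is

$$\psi(t)=\begin{cases}0 & t<s_1,\\ c_i & s_1\le t<s_i,\\ \varphi(t) & s_i\le t<s_j,\\ c_n & t\ge s_j.\end{cases}$$

Thus $\psi\ge\varphi$ everywhere, with equality for $t<s_1$, for $s_i\le t<s_j$, and for $t\ge s_n$. The intervals $[s_i,s_j)$ of the $b$ blocks cover $[s_1,s_n)$. So $\varphi$ is the minimum of the $b$ functions $\psi$.

In both cases, apply the induction hypothesis to the $b$ subtrees. ∎

**The game $G$.** Let $h$ be the odd number in $\{d-7,d-6\}$, and put $N=n_h$ and $M=d-4+2N$. All non-terminal positions have evaluation 0. The game has three parts.

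- **The chain.** This is a path $z_M\to z_{M-1}\to\dots\to z_0$, where $z_0$ is terminal with evaluation $N+1$. The gates are $g_s=z_{d-4+2s}$ for $1\le s\le N$, and they are Max nodes. In particular $g_1=z_{d-2}$ and $g_2=z_d$, and $g_{s-1}$ lies two moves below $g_s$.
- **The tree.** Apply Lemma 2 to the staircase $(1,1),\dots,(N,N)$, for which $\varphi(t)=t$ on $\{0,\dots,N\}$. Call the root of this tree $\rho$; it is a Max node. Give each leaf labelled $(s,c)$, which is a Min node, two children: a terminal with evaluation $c$, and the gate $g_s$.
- **The top.** The root $u$ is a Max node with children $a$ and $a'$. The children of $a$ are a terminal with evaluation 1, and $g_1$. The children of $a'$ are $g_2$ and $\rho$. Children are ordered as listed.

The labelled leaves lie at distance $h+2\le d-4$ from $u$.

*Proof of Theorem 4.* For the upper bound, take any game and delete the outgoing edges of all positions at distance $d$ from $u$. Let $\mu(p)$ be the minimax value in the remaining graph. Store $(p,\,d-\mathrm{dist}(u,p),\,=\mu(p))$ for every non-terminal $p$ at distance less than $d$. Distance grows by at most one along an edge, so this table is closed. Its size is at most $1+b+\dots+b^{d-1}$.

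(i) Below $a$, the search evaluates the terminal and descends from $z_{d-2}$ to $z_0$. So $a$ returns 1, and the chain receives lower bounds $N+1$.

Below $a'$ the window is $(1,\infty)$, so these entries cause no return. The search descends from $z_d$ to $z_2$, obtains 0, and prunes $\rho$. The result is 1, after $2d+2$ calls.

A certificate consists of $(u,d,=1)$, $(a,d-1,=1)$ and $(a',d-1,\le1)$, together with

$$(z_i,\,i,\,\ge1)\quad(1\le i\le d-2),\qquad (z_i,\,i-2,\,\le1)\quad(3\le i\le d).$$

(ii) Let $T$ be a certificate of width one for $(u,d,=x)$. In every $d$-expansion of $u$, the node $a$ has value 1 and the node $\rho$ has value at most $N$. By Theorem 1(i), $1\le x\le N$.

For $i\ge1$, call $z_i$ *high* if $T$ supports $(z_i,1,\ge x)$, and *low* if $T$ supports $(z_i,1,\le x)$. No $z_i$ is both. Otherwise its single entry would be exact with value $x$, whereas every expansion of $z_i$ has value $0$ or $N+1$.

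If $z_i$ is high and $i\ge2$, then $T$ supports $(z_{i-1},0,\ge x)$ by Lemma 1(b). Since $\mathrm{eval}(z_{i-1})=0<x$, this support comes from an entry, so $z_{i-1}$ is high. The high positions thus form an initial segment $z_1,z_2,\dots$ of the chain. Let $g_1,\dots,g_t$ be the high gates, where $0\le t\le N$.

*Step 1: $x\le t$.* The table supports $(a,d-1,\ge x)$ or $(a',d-1,\ge x)$. In the first case $x=1$ and $g_1$ is high, so $x\le t$.

In the second case it supports $(\rho,d-2,\ge x)$. Repeated use of Lemma 1(b) gives a solution tree for the maximizer inside the labelled tree, whose leaves are supported as $\ge x$ at depth 4. For each such leaf, with label $(s,c)$, we get $c\ge x$ and $g_s$ is high, so $s\le t$. Lemma 2 gives $t=\varphi(t)\ge x$.

In both cases $t\ge1$.

*Step 2: if $t<N$, then $x\ge t+1$.* The table does not support $(g_s,3,\le x)$ for any $s\le t+1$. For $s\le t$ this would make the high gate $g_s$ low. For $s=t+1$, two applications of Lemma 1(b) would make the high gate $g_t$ low.

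The table supports $(a',d-1,\le x)$, so one child of $a'$ is supported as $\le x$ at depth $d-2\ge3$. This child is not $g_2$, because $2\le t+1$. It is therefore $\rho$. Lemma 1(b) now gives a solution tree for the minimizer whose leaves are supported as $\le x$ at depth 4. Each such leaf has $c\le x$ or has $(g_s,3,\le x)$ supported, and the latter forces $s\ge t+2$. Lemma 2 gives $t+1=\varphi(t+1)\le x$.

The two steps imply $t=N$. So all of $z_1,\dots,z_M$ are high and have entries, and

$$M>2N\ge\tfrac43b^h>b^{d-7}.\qquad∎$$

### 4.5 Differences between Tree Witnesses and Subgraph Witnesses

The formal predicate of [9] acts on the unfolding, so a witness may cut a position at one occurrence and expand it at another. Since games are graphs, one might prefer a *subgraph witness*. This is a $d$-expansion of $u$ obtained by deleting the outgoing edges of a set of positions in the game graph and then unfolding. It gives every position a single value.

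The game $G$ shows that this preference is incompatible with pruning in the worst case. The statement does not depend on our checking rules. We let an algorithm access the game by *queries*, each of which reveals the evaluation, type and children of one position.

**Corollary 1.** *Let $b\ge2$ and $d\ge7$. Suppose that, on every game of branching at most $b$, a randomized algorithm returns the value of a subgraph witness of depth $d$ with probability at least $2/3$. Then its expected number of queries on $G$ is at least $b^{d-7}/9$.*

*Proof.* A subgraph witness contains the depth-$d$ truncation, so it cannot cut a non-terminal position at distance less than $d$ from $u$.

In $G$, every non-terminal position is that close. Indeed, $\varphi$ jumps at each $s\in\{1,\dots,N\}$, so every gate is a child of a labelled leaf and has distance at most $d-3$. The positions between gates have distance at most $d-2$. For $1\le i\le d-2$, the position $z_i$ has distance at most $d-i$ through $a$. The only subgraph witness is thus the whole game, whose value is $N$.

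For $2\le s\le N$, obtain $G_s$ from $G$ by making $g_s$ terminal. Its former child becomes unreachable, and the distance bounds for all other positions still hold. The gates before $g_s$ have value $N+1$ and the others have value 0. So the only subgraph witness of $G_s$ has value $s-1\ne N$.

We finish with the standard sensitivity argument [4]. With the same random choices, the runs on $G$ and $G_s$ agree until $g_s$ is queried. The algorithm returns $N$ with probability at least $2/3$ on $G$ and at most $1/3$ on $G_s$. It must therefore query $g_s$ on $G$ with probability at least $1/3$. Summing over $s$ gives at least $(N-1)/3\ge N/6\ge b^{d-7}/9$ expected queries. ∎

For fixed $b$ this order is optimal, since cutting the graph at distance $d$ gives a subgraph witness with $O(b^d)$ queries.

## 5 Results

The table summarizes our results for exact claims at depth $d\ge7$, on games of branching at most $b\ge2$.

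| Entries per position | Every witnessed result certifiable? | Worst-case minimum size, value chosen freely |
|---|---|---|
| 1 | no | between $b^{d-7}$ and $(b^d-1)/(b-1)$ |
| 2 | no | exactly $K(b,d)$ |
| 3 or more | yes | exactly $K(b,d)$ |

The negative answers follow from Theorem 2; prefixing forced moves extends its example to every larger depth. Bounds are simpler: every witnessed bound has a certificate of width one.

In addition, the witness criterion is decidable in time linear in the game graph. NegamaxTTW becomes certifying without further search if it logs its table updates. Requiring the witness to be a subgraph raises the cost on one game from $2d+2$ calls to $\Omega(b^d)$ queries, for fixed $b$.

## 6 Conclusions

A transposition table can be its own witness, but in the usual format it may then have to be as large as an unpruned search, up to a factor depending only on $b$. A second entry per position restores the Knuth–Moore size, and a third makes every witnessed result certifiable. The two-entry result relies on the freedom in the witness criterion, since it fails for the ordinary depth-$d$ minimax value.

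Our lower bounds are worst-case statements about constructed games, and the proofs have not been mechanized. A natural next step is to verify the checker in Dafny and measure how often real searches need a second or third entry. It also remains to determine the exact value of $S_1(b,d)$, and the cost of witnesses in which each position may occur in two forms.

## References

1. Furtak, T., Buro, M.: Minimum proof graphs and fastest-cut-first search heuristics. In: Proc. IJCAI (2009)
2. Knuth, D.E., Moore, R.W.: An analysis of alpha-beta pruning. Artificial Intelligence 6(4), 293–326 (1975)
3. McConnell, R.M., Mehlhorn, K., Näher, S., Schweitzer, P.: Certifying algorithms. Computer Science Review 5(2), 119–161 (2011)
4. Nisan, N.: CREW PRAMs and decision trees. SIAM Journal on Computing 20(6), 999–1007 (1991)
5. Plaat, A.: Research Re: search & Re-search. PhD thesis, Erasmus University Rotterdam (1996). arXiv:2403.13705
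6. Plaat, A., Schaeffer, J., Pijls, W., de Bruin, A.: A minimax algorithm better than Alpha-Beta? No and yes. Technical Report TR 95-15, University of Alberta (1995). arXiv:1702.03401
7. Stockman, G.C.: A minimax algorithm better than alpha-beta? Artificial Intelligence 12(2), 179–196 (1979)
8. Takizawa, H.: Semi-strongly solved: a new definition leading computer to perfect gameplay. Journal of Artificial Intelligence Research 87, Article 29 (2026). arXiv:2411.01029
9. Wesselink, W., Huizing, K., van de Wetering, H.: Formal verification of minimax algorithms. arXiv:2509.20138 (2025)
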